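\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Gi}{\mathbf{G}_{\sim}}
\newcommand{\inv}{\mathord{\sim}}
\newcommand{\half}{\tfrac12}
\newenvironment{pf}{\trivlist\item[\hskip\labelsep{\it Proof:\/}]\ignorespaces}{\hfill$\blacksquare$\endtrivlist}

\begin{document}

\title{Possibilistic semantics for modal G\"odel fuzzy logic with an involutive negation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Possibilistic semantics with an involutive negation}
\institute{}
\maketitle

\begin{abstract}
We give a Hilbert calculus with finitely many schemes for the logic of normalized possibilistic G\"odel frames in the language with the involutive negation $\inv x=1-x$, where the standard necessity measure is definable. The calculus is complete for local consequence from arbitrary theories over countably many variables. We obtain such calculi also for non-normalized possibilistic frames, for serial, transitive and euclidean $[0,1]$-valued frames, and for all $[0,1]$-valued frames. With $\inv$, the possibilistic logic is strictly stronger than the relational $KD45$ logic, and extends it by one scheme. More generally, the two semantics agree for an expansion of the G\"odel connectives if and only if all the added connectives are compatible operations.
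\end{abstract}

\section{Introduction}

In \emph{possibilistic logic} \cite{DLP}, a state of belief is a possibility distribution $\pi:W\to[0,1]$ on a set of worlds, called \emph{normalized} when $\sup_w\pi(w)=1$. If a proposition $\varphi$ has a truth-value $e(w,\varphi)\in[0,1]$ at each world, its standard degrees of possibility and necessity are
\[
\Pi(\varphi)=\sup_{w}\min(\pi(w),e(w,\varphi)),\qquad
N(\varphi)=\inf_{w}\max(1-\pi(w),e(w,\varphi)).
\]
In the bi-modal G\"odel logic of Caicedo and Rodr\'iguez \cite{CR}, with accessibility relation $R(w,u)=\pi(u)$, the value of $\Diamond\varphi$ is $\Pi(\varphi)$. The operator $\Box$, however, is defined by G\"odel implication and differs from $N$ even on two-valued propositions. Once the negation $\inv x=1-x$ is added, $N(\varphi)$ is the value of $\inv\Diamond\inv\varphi$.

The main theorem of Bou, Esteva, Godo and Rodr\'iguez \cite{BEGR} concerns the language without $\inv$. It says that $KD45(\mathbf G)$, the logic of serial, transitive and euclidean $[0,1]$-valued frames, is complete for deductions from finite theories with respect to normalized possibilistic frames. Rodr\'iguez, Tuyt, Esteva and Godo \cite{RTEG} corrected the proof and extended the theorem to $K45(\mathbf G)$ and non-normalized frames. This answered one of the two questions left in \cite{BEGR}. The other question asks what happens when an involutive negation is added.

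Several neighbouring cases are known. Non-nested necessity formulas over G\"odel logic are treated in \cite{DGM}, and possibilistic modal logics over finite chains in \cite{BEG}. The logic of all $[0,1]$-valued frames with the Baaz operator $\Delta$, which is definable from $\inv$, is axiomatized in \cite{BFrK}. With $\inv$ itself, Casta\~no, Casta\~no, D\'iaz Varela and Mu\~noz Santis \cite{CCDM} determine the algebraic semantics of the one-variable predicate fragment, which is the case $\pi\equiv1$. B\'ilkov\'a, Ferguson and Kozhemiachenko \cite{BFK} give tableaux for the logic of all frames with $\inv$, and leave its Hilbert-style axiomatization open. We know of no earlier axiomatization of the full language with $\inv$ over graded distributions or graded relations.

In this paper we answer the remaining question of \cite{BEGR}. Throughout, the set of variables is countable and consequence is local. We prove the following.
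\begin{itemize}
\item The logics with $\inv$ of normalized and of arbitrary possibilistic frames have finite calculi that are complete for arbitrary theories (Theorem~\ref{main}). For finite theories, rational truth-constants can be added (Corollary~\ref{const}).
\item Theorem~\ref{main} also gives such calculi for the relational $K45$ and $KD45$ frames, and for all $[0,1]$-valued frames. The last case settles the question of \cite{BFK} for fuzzy frames.
\item With $\inv$, the normalized possibilistic logic properly extends the relational $KD45$ logic, by the single scheme $\Diamond\inv\Diamond\varphi\leftrightarrow\inv\Diamond\varphi$. For an arbitrary family of additional connectives, the two semantics agree exactly when every connective is compatible (Theorem~\ref{compat}).
\end{itemize}

The canonical relation that we use comes from \cite{CR}, and the shape of the canonical possibilistic model from \cite{BEGR}. Both papers move valuations by increasing maps of $[0,1]$, and maps commuting with $1-x$ are used in \cite{BFK}. What is new is the construction of witnesses for modal formulas. In the presence of $\inv$, moving one value forces its complement to move too, and the usual axioms no longer suffice. We isolate four additional axioms and show that they make the resulting systems of inequalities solvable.

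Section~2 presents the relational semantics and the calculi, and Section~3 collects their basic properties. Section~4 proves completeness, and Section~5 compares the two semantics. The construction of witnesses is in the appendix.

\section{G\"odel Kripke frames with an involution}

Formulas are built from a countably infinite set $Var$ by means of $\wedge,\vee,\to,\bot,\inv,\Box,\Diamond$. Besides the usual $\neg\varphi:=\varphi\to\bot$, $\top:=\neg\bot$ and $\leftrightarrow$, we use the abbreviations
\[
\Delta\varphi:=\neg\inv\varphi,\qquad [\varphi\le\psi]:=\Delta(\varphi\to\psi),\qquad H\varphi:=\neg[\varphi\le\inv\varphi].
\]
On $[0,1]$, let $x\Rightarrow y$ be $1$ if $x\le y$ and $y$ otherwise. Let $x\Leftrightarrow y$ be $1$ if $x=y$ and $\min(x,y)$ otherwise.

A \emph{valuation} is a map from formulas to $[0,1]$ that interprets $\wedge,\vee,\to,\bot,\inv$ as $\min,\max,\Rightarrow,0$ and $1-x$. It is arbitrary on variables and on formulas beginning with $\Box$ or $\Diamond$. The formulas $\Delta\varphi$, $[\varphi\le\psi]$ and $H\varphi$ take only the values $0$ and $1$ under a valuation $v$. They express, respectively, that $v(\varphi)=1$, that $v(\varphi)\le v(\psi)$, and that $v(\varphi)>\half$.

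\begin{definition}\label{model}
A \emph{frame} is a pair $\langle W,R\rangle$ with $W\neq\emptyset$ and $R:W\times W\to[0,1]$. A \emph{model} $\langle W,R,e\rangle$ assigns to each $w\in W$ a valuation $e(w,\cdot)$ in such a way that
\[
e(w,\Box\varphi)=\inf_{u\in W}\bigl(R(w,u)\Rightarrow e(u,\varphi)\bigr),\quad
e(w,\Diamond\varphi)=\sup_{u\in W}\min(R(w,u),e(u,\varphi)).
\]
For a class $\mathcal C$ of frames, $T\models_{\mathcal C}\varphi$ means that, in every model on a frame in $\mathcal C$, $\varphi$ has value $1$ at each world where all members of $T$ have value $1$.
\end{definition}

A model is determined by its frame and the values of the variables. A frame is
\begin{itemize}
\item \emph{serial} if $\sup_uR(w,u)=1$ for all $w$, and \emph{reflexive} if $R(w,w)=1$ for all $w$;
\item \emph{transitive} if $\min(R(w,u),R(u,t))\le R(w,t)$ for all $w,u,t$;
\item \emph{euclidean} if $\min(R(w,u),R(w,t))\le R(u,t)$ for all $w,u,t$.
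\end{itemize}

A \emph{tautology} is a formula with value $1$ under all valuations. By the standard completeness theorem of \cite{EGHN}, the tautologies are exactly the formulas derivable from the finitely many schemes of the propositional logic $\Gi$ by modus ponens and the rule $\varphi/\Delta\varphi$.

\begin{definition}
A \emph{logic} is a set of formulas that is closed under modus ponens, $\varphi/\Delta\varphi$ and $\varphi/\Box\varphi$, and contains the tautologies and all instances of
\[
\begin{array}{ll}
(K_\Box)&\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)\\
(K_\Diamond)&\Diamond(\varphi\vee\psi)\to(\Diamond\varphi\vee\Diamond\psi)\\
(F_\Diamond)&\neg\Diamond\bot\\
(P)&\Box(\varphi\to\psi)\to(\Diamond\varphi\to\Diamond\psi)\\
(FS2)\quad&(\Diamond\varphi\to\Box\psi)\to\Box(\varphi\to\psi)\\[4pt]
(I1)&\inv\Box(\varphi\vee\inv\varphi)\to\Box(\varphi\vee\inv\varphi)\\
(I2)&H\Diamond\varphi\leftrightarrow H\Diamond H\varphi\\
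(I3)&(\Diamond\varphi\wedge\Box\inv\varphi)\to\inv\Diamond\varphi\\
(I4)&(\Box\varphi\wedge\inv\Box\varphi)\to\Diamond\inv\varphi .
\end{array}
\]
The least logic is $K(\Gi)$. For a logic $L$, we write $T\vdash_L\varphi$ if $\Delta(\bigwedge T_0)\to\varphi$ belongs to $L$ for some finite $T_0\subseteq T$.
\end{definition}

The first five schemes are the familiar ones of bi-modal G\"odel logic \cite{CR}. So are the following:
\[
\begin{array}{ll@{\qquad}ll}
(4_\Box)&\Box\varphi\to\Box\Box\varphi&(4_\Diamond)&\Diamond\Diamond\varphi\to\Diamond\varphi\\
(5_\Box)&\Diamond\Box\varphi\to\Box\varphi&(5_\Diamond)&\Diamond\varphi\to\Box\Diamond\varphi\\
(T_\Box)&\Box\varphi\to\varphi&(T_\Diamond)&\varphi\to\Diamond\varphi\\
(D)&\Diamond\top .
\end{array}
\]
The least logic containing both forms of $(4)$ and $(5)$ is $K45(\Gi)$. Adding $(D)$ gives $KD45(\Gi)$, and adding both forms of $(T)$ gives $KT45(\Gi)$.

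\begin{proposition}\label{sound}
The axioms of $K(\Gi)$ are valid in all frames. The schemes $(4)$, $(5)$, $(D)$ and $(T)$ are valid in transitive, euclidean, serial and reflexive frames, respectively.
\end{proposition}

\begin{pf}
For the schemes without $\inv$ this is known \cite{CR,RTEG}. Their instances in any larger language remain valid, because the values of any formula can be assigned to a variable.

For the other schemes fix a world $w$, and put $r_u=R(w,u)$, $x_u=e(u,\varphi)$, $a=e(w,\Box\varphi)$ and $b=e(w,\Diamond\varphi)$.

$(I1)$ The formula $\varphi\vee\inv\varphi$ has value at least $\half$ everywhere, hence so does $\Box(\varphi\vee\inv\varphi)$.

$(I2)$ Each side says that $r_u>\half$ and $x_u>\half$ for some $u$.

$(I3)$ This is clear if $b\le\half$. Otherwise, for each $s\in(\half,b)$ there is $u$ with $r_u,x_u>s$. Then $e(w,\Box\inv\varphi)\le(r_u\Rightarrow 1-x_u)=1-x_u<1-s$. Hence $e(w,\Box\inv\varphi)\le1-b$.

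$(I4)$ This is clear if $a=1$. Otherwise, for each $s\in(a,1)$ there is $u$ with $a\le x_u<\min(s,r_u)$. Then $e(w,\Diamond\inv\varphi)\ge\min(a,1-s)$. Now let $s$ tend to $a$.
\end{pf}

\section{More about $KD45(\Gi)$}

We begin with a standard compactness argument. Call a class of frames \emph{elementary} if it is defined by first-order sentences about the two-sorted structure $(W,[0,1];R,<,0,1)$. Infima and suprema are expressible in this way, so all the classes in this paper are elementary.

\begin{lemma}\label{compact}
If $\mathcal C$ is elementary and $T\models_{\mathcal C}\varphi$, then $T_0\models_{\mathcal C}\varphi$ for some finite $T_0\subseteq T$.
\end{lemma}

\begin{pf}
Add to the two-sorted language symbols for $1-x$ and $\half$, a constant $w_0$ for a world, and a function $e_\psi$ from worlds to values for each formula $\psi$. Consider the countable first-order theory saying that:
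\begin{itemize}
\item the values form a dense linear order with endpoints $0<1$, with an order-reversing involution that fixes $\half$;
\item the sentences defining $\mathcal C$ hold, and the $e_\psi$ obey Definition~\ref{model};
\item $e_\theta(w_0)=1$ for all $\theta\in T$, and $e_\varphi(w_0)<1$.
\end{itemize}
If no finite subset of $T$ entails $\varphi$, this theory is finitely satisfiable, and so has a countable model. Its value sort is isomorphic to $\mathbb Q\cap[0,1]$ with $1-x$: apply Cantor's theorem to the lower half and reflect. By density, an infimum or supremum in $\mathbb Q\cap[0,1]$ is also one in $[0,1]$. We thus obtain a model showing that $T\not\models_{\mathcal C}\varphi$.
\end{pf}

For a logic $L$, an \emph{$L$-valuation} is a valuation that gives value $1$ to every member of $L$.

\begin{lemma}\label{reduction}
A formula belongs to $L$ iff every $L$-valuation gives it value $1$.
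\end{lemma}

\begin{pf}
Suppose that every $L$-valuation gives $\varphi$ value $1$. Regard the countably many formulas beginning with a modal operator as variables, and apply Lemma~\ref{compact}. We get a finite $L_0\subseteq L$ such that $\Delta(\bigwedge L_0)\to\varphi$ is a tautology. Since $\Delta(\bigwedge L_0)\in L$, also $\varphi\in L$. The converse holds by definition.
\end{pf}

With $L$ fixed, write $\varphi\preceq\psi$ if $u(\varphi)\le u(\psi)$ for all $L$-valuations $u$, and $\varphi\equiv\psi$ if equality always holds. By Lemma~\ref{reduction}, $\varphi\preceq\psi$ iff $\varphi\to\psi\in L$. Hence $\Box$ and $\Diamond$ preserve $\preceq$ and $\equiv$, by necessitation, $(K_\Box)$ and $(P)$. The usual derivations give
\[
\Box(\varphi\wedge\psi)\equiv\Box\varphi\wedge\Box\psi,\quad
\Diamond(\varphi\vee\psi)\equiv\Diamond\varphi\vee\Diamond\psi,\quad
\Box\top\equiv\top,\quad\Diamond\bot\equiv\bot .
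\]
Moreover, $\varphi\preceq(\varphi\to\psi)\to\psi$ and $(P)$ give
\begin{equation}\label{fs1}
\Diamond(\varphi\to\psi)\preceq\Box\varphi\to\Diamond\psi .
\end{equation}

An \emph{automorphism} is an increasing bijection $g$ of $[0,1]$ with $g(1-x)=1-g(x)$. If $u$ is an $L$-valuation, so is $g\circ u$. Suppose that $A\subseteq[0,1]$ is finite, contains $0$ and is closed under $1-x$. Then any strictly increasing map $A\to[0,1]$ that fixes $0$ and commutes with $1-x$ extends to an automorphism by linear interpolation.

We now introduce the calculi intended for possibilistic frames.

\begin{definition}\label{rigid}
A formula $\nu$ is \emph{rigid} in $L$ if $\nu\to\Box\nu$ and $\Diamond\nu\to\nu$ belong to $L$. A \emph{modal literal} is a formula $\Box\theta$, $\Diamond\theta$, $\inv\Box\theta$ or $\inv\Diamond\theta$. The logics $K45^\pi(\Gi)$, $KD45^\pi(\Gi)$ and $KT45^\pi(\Gi)$ are the least extensions of $K45(\Gi)$, $KD45(\Gi)$ and $KT45(\Gi)$ in which $\lambda$ and $[\lambda\le\mu]$ are rigid for all modal literals $\lambda,\mu$.
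\end{definition}

This adds finitely many schemes. In the presence of $(D)$, one is enough.

\begin{proposition}\label{one}
$KD45^\pi(\Gi)$ is the least logic that contains $KD45(\Gi)$ and the scheme
\[
(U_\sim)\qquad\Diamond\inv\Diamond\varphi\leftrightarrow\inv\Diamond\varphi .
\]
\end{proposition}

\begin{pf}
Work in an extension of $KD45(\Gi)$. Rigidity is invariant under $\equiv$, and $(4)$ and $(5)$ say that $\Box\theta$ and $\Diamond\theta$ are rigid. By $(P)$ and $(D)$ we have $\Box\nu\preceq\Diamond\nu$, so every rigid $\nu$ satisfies $\nu\equiv\Diamond\nu$. In particular, $(U_\sim)$ belongs to $KD45^\pi(\Gi)$.

Conversely, assume $(U_\sim)$. If $\nu$ is rigid, then $\inv\nu\equiv\inv\Diamond\nu\equiv\Diamond\inv\Diamond\nu$ is rigid. If $\nu$ and $\mu$ are rigid, then (\ref{fs1}) and $(FS2)$ give
\[
\Diamond(\nu\to\mu)\ \preceq\ \Box\nu\to\Diamond\mu\ \preceq\ \nu\to\mu\ \preceq\ \Diamond\nu\to\Box\mu\ \preceq\ \Box(\nu\to\mu),
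\]
so $\nu\to\mu$ is rigid. Finally, $\bot$ is rigid. The formulas required to be rigid in Definition~\ref{rigid} are built from formulas $\Box\theta$ and $\Diamond\theta$ by $\inv$, $\to$ and $\bot$.
\end{pf}

\begin{remark}
The axioms $(I1)$--$(I4)$ cannot all be omitted. Evaluate formulas in $[0,1]$, reading $\Box$ as $\Delta$ and $\Diamond$ as $\neg\neg$. All the other axioms above get value $1$, and the rules preserve this value. But $(I1)$ gets value $0$ when $\varphi$ has value $\half$.
\end{remark}

\section{Possibilistic semantics and completeness}

\begin{definition}
A \emph{possibilistic frame} is a pair $\langle W,\pi\rangle$ with $W\ne\emptyset$ and $\pi:W\to[0,1]$. We identify it with the frame $\langle W,R\rangle$ in which $R(w,u)=\pi(u)$. It is \emph{normalized} if $\sup_u\pi(u)=1$.
\end{definition}

Possibilistic frames are transitive and euclidean, and the normalized ones are exactly those that are serial.

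For a finite non-empty set $S$ of formulas and valuations $v,u$, put
\[
R_S(v,u)=\min_{\theta\in S}\ \min\bigl(v(\Box\theta)\Rightarrow u(\theta),\ u(\theta)\Rightarrow v(\Diamond\theta)\bigr).
\]
Let $W$ be a set of valuations and $R:W\times W\to[0,1]$. We say that $\langle W,R\rangle$ \emph{has witnesses for} $\psi$ if the following hold for every $v\in W$ and $c\in[0,1]$.
\begin{description}
\item[$(W_\Diamond)$] If $c<v(\Diamond\psi)$, then $R(v,u)>c$ and $u(\psi)>c$ for some $u\in W$.
\item[$(W_\Box)$] If $v(\Box\psi)<c$, then $u(\psi)<\min(c,R(v,u))$ for some $u\in W$.
\end{description}
The next lemma is the main step. It is the only part of the completeness proof that uses $(I1)$--$(I4)$.

\begin{lemma}[Witness lemma]\label{witness}
Let $L$ be a logic, $W_L$ the set of all $L$-valuations, and $S$ a finite non-empty set of formulas. Then $\langle W_L,R_S\rangle$ has witnesses for every $\psi\in S$.
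\end{lemma}

\begin{pf}
The proof is given in the appendix.
\end{pf}

Fix a logic $L$ and a finite set $\Sigma$ that contains $\top$ and is closed under subformulas. Define
\begin{align*}
\Lambda&=\{\Box\theta,\Diamond\theta:\theta\in\Sigma\},\qquad
\Lambda^\pm=\Lambda\cup\{\inv\lambda:\lambda\in\Lambda\},\\
\rho&=\textstyle\bigwedge_{\theta\in\Sigma}\bigl((\Box\theta\to\theta)\wedge(\theta\to\Diamond\theta)\bigr),\\
S&=\Sigma\cup\{\rho\}\cup\Lambda^\pm\cup\{[\lambda\le\mu]:\lambda,\mu\in\Lambda^\pm\}.
\end{align*}
Suppose that $L\supseteq K45(\Gi)$. From $(5_\Box)$, $(5_\Diamond)$ and $(FS2)$ we obtain $\Box(\Box\theta\to\theta)$ and $\Box(\theta\to\Diamond\theta)$, so $\Box\rho\in L$. Also, $v(\Diamond\nu)\le v(\nu)\le v(\Box\nu)$ for rigid $\nu$ and $v\in W_L$. Therefore, for all $v,u\in W_L$,
\begin{equation}\label{bounds}
R_S(v,u)\le u(\rho),\qquad R_S(v,u)\le\bigl(v(\nu)\Leftrightarrow u(\nu)\bigr)\ \text{ for rigid }\nu\in S .
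\end{equation}

For $L\supseteq K45^\pi(\Gi)$ and $v\in W_L$, the \emph{canonical possibilistic frame} $\langle W^v,\pi\rangle$ is given by
\[
W^v=\{u\in W_L: u(\lambda)=v(\lambda)\text{ for all }\lambda\in\Lambda\},\qquad\pi(u)=u(\rho).
\]
The witnesses of Lemma~\ref{witness} need not lie in $W^v$. They can be moved there without changing their small values.

\begin{lemma}\label{normal}
Let $L\supseteq K45^\pi(\Gi)$, let $v,u\in W_L$, and let $0\le t<R_S(v,u)$. There is an automorphism $g$, fixing $[0,t]$ pointwise, such that $g\circ u\in W^v$ and $\pi(g\circ u)>t$.
\end{lemma}

\begin{pf}
Put $r=R_S(v,u)>0$. For $\lambda,\mu\in\Lambda^\pm$, the formula $[\lambda\le\mu]$ is rigid and two-valued, so $u$ and $v$ agree on it by (\ref{bounds}). Hence $u(\lambda)\mapsto v(\lambda)$, for $\lambda\in\Lambda^\pm$, is a well-defined strictly increasing map. It commutes with $1-x$. If it moves no point, let $g$ be the identity.

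Otherwise, consider any $\lambda\in\Lambda$ with $u(\lambda)\neq v(\lambda)$. Applying (\ref{bounds}) to $\lambda$ and to $\inv\lambda$ shows that $u(\lambda),v(\lambda)\in[r,1-r]$. So all moved points and their images lie in $[r,1-r]\subseteq(t,1-t)$. The map therefore remains strictly increasing when $0,t,1-t,1$ are added as fixed points. Let $g$ be its linear interpolation.

In both cases $g$ fixes $[0,t]$ pointwise and $g\circ u\in W^v$. By (\ref{bounds}) we have $u(\rho)>t$, so $\pi(g\circ u)=g(u(\rho))>g(t)=t$.
\end{pf}

\begin{lemma}[Truth-lemma]\label{truth}
Let $\emptyset\neq W\subseteq W_L$. Suppose that $R\le R_\Sigma$ on $W\times W$ and that $\langle W,R\rangle$ has witnesses for all members of $\Sigma$. Then the model defined by $e(u,p)=u(p)$, for $p\in Var$, satisfies $e(u,\psi)=u(\psi)$ for all $u\in W$ and $\psi\in\Sigma$. If $\Diamond\top\in L$, the frame is serial.
\end{lemma}

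\begin{pf}
We use induction on formulas; only the modal steps need an argument. Assume the assertion for $\psi\in\Sigma$, and let $v\in W$. Since $R\le R_\Sigma$, every $u\in W$ satisfies
\[
v(\Box\psi)\le\bigl(R(v,u)\Rightarrow u(\psi)\bigr),\qquad\min(R(v,u),u(\psi))\le v(\Diamond\psi).
\]
Hence $v(\Box\psi)\le e(v,\Box\psi)$ and $e(v,\Diamond\psi)\le v(\Diamond\psi)$. Conditions $(W_\Box)$ and $(W_\Diamond)$ give the reverse inequalities. If $\Diamond\top\in L$, then $(W_\Diamond)$ for $\psi=\top$ is seriality.
\end{pf}

\begin{theorem}[Strong completeness]\label{main}
Let $L$ and $\mathcal C$ be as in a row of the following table. For every set of formulas $T\cup\{\varphi\}$, we have $T\vdash_L\varphi$ iff $T\models_{\mathcal C}\varphi$.
\begin{center}\upshape
\begin{tabular}{l@{\qquad}l}
$L$&$\mathcal C$\\\hline
$KD45^\pi(\Gi)$&normalized possibilistic frames\\
$K45^\pi(\Gi)$&all possibilistic frames\\
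$KT45^\pi(\Gi)$&possibilistic frames with $\pi$ constantly $1$\\\hline
$KD45(\Gi)$&serial, transitive and euclidean frames\\
$K45(\Gi)$&transitive and euclidean frames\\
$KT45(\Gi)$&reflexive, transitive and euclidean frames\\\hline
$K(\Gi)$&all frames
\end{tabular}
\end{center}
\end{theorem}

The third row is the case studied algebraically in \cite{CCDM}. We list it because the same proof covers it.

\begin{pf}
The rules preserve validity in a model. In a possibilistic model, each formula $\lambda$ or $[\lambda\le\mu]$ of Definition~\ref{rigid} has a value $x$ independent of the world, and $\min(\pi(u),x)\le x\le(\pi(u)\Rightarrow x)$. With Proposition~\ref{sound}, this gives soundness.

For completeness, Lemma~\ref{compact} lets us assume that $T$ is finite. Replacing $\varphi$ by $\Delta(\bigwedge T)\to\varphi$, we may assume that $T=\emptyset$. Let $\varphi\notin L$. By Lemma~\ref{reduction} there is $v\in W_L$ with $v(\varphi)<1$. Let $\Sigma$ consist of the subformulas of $\varphi$ and of $\top$. It suffices to find a frame in $\mathcal C$ that contains $v$ and satisfies the hypotheses of Lemma~\ref{truth}. Seriality or normalization, where required, follows from that lemma.

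\smallskip
\emph{Possibilistic frames.} Take $\langle W^v,\pi\rangle$. Its worlds agree on $\Lambda$, so $\pi(u)=R_\Sigma(w,u)$ for all $w,u\in W^v$. For the same reason it is enough to find witnesses at $v$. Let $\psi\in\Sigma$ and $c\in[0,1]$.

If $c<v(\Diamond\psi)$, Lemma~\ref{witness} gives $u\in W_L$ with $R_S(v,u)>c$ and $u(\psi)>c$. Lemma~\ref{normal}, with $t=c$, gives $w=g\circ u\in W^v$ such that $\pi(w)>c$ and $w(\psi)>g(c)=c$.

If $v(\Box\psi)<c$, Lemma~\ref{witness} gives $u\in W_L$ with $u(\psi)<\min(c,R_S(v,u))$. Lemma~\ref{normal}, with $t=u(\psi)$, gives $w\in W^v$ such that $w(\psi)=t<\min(c,\pi(w))$.

If $L$ contains $(T)$, then $\rho\in L$ and $\pi$ is constantly $1$.

\smallskip
\emph{Transitive and euclidean frames.} On $W_L$ put
\[
E(w,u)=\min_{\lambda\in\Lambda}\bigl(w(\lambda)\Leftrightarrow u(\lambda)\bigr),\qquad R(w,u)=\min(E(w,u),u(\rho)).
\]
The relation $E$ is reflexive, symmetric and transitive. Hence $R$ is transitive and euclidean, and it is reflexive when $L$ contains $(T)$. For $\theta\in\Sigma$,
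\[
R(w,u)\le\min\bigl(w(\Box\theta)\Rightarrow u(\Box\theta),\,u(\Box\theta)\Rightarrow u(\theta)\bigr)\le\bigl(w(\Box\theta)\Rightarrow u(\theta)\bigr),
\]
and in the same way $R(w,u)\le(u(\theta)\Rightarrow w(\Diamond\theta))$. So $R\le R_\Sigma$. The members of $\Lambda$ are rigid by $(4)$ and $(5)$, so (\ref{bounds}) gives $R_S\le R$. The witnesses of Lemma~\ref{witness} are therefore witnesses for $R$ as well.

\smallskip
\emph{All frames.} Take $\langle W_L,R_\Sigma\rangle$ and apply Lemma~\ref{witness} to $\Sigma$.
\end{pf}

The weighted formulas of possibilistic logic, which assert that $N(\varphi)\ge c$, can be written as $\bar c\to\inv\Diamond\inv\varphi$ if truth-constants are available. So add a constant $\bar c$, with value $c$ at every world, for each rational $c\in(0,1)$, and put $\bar0=\bot$ and $\bar1=\top$. For $L=K45^\pi(\Gi)$ or $L=KD45^\pi(\Gi)$, let $L_{\mathbb Q}$ be the calculus obtained by counting $\bar c$ and $\inv\bar c$ as modal literals and adding the axioms
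\[
\inv\bar c\leftrightarrow\overline{1-c},\qquad\neg[\bar d\le\bar c]\quad\text{for }c<d .
\]

\begin{corollary}\label{const}
Let $L$ and $\mathcal C$ be as in one of the first two rows of Theorem~\ref{main}. For finite $T$ in the language with rational constants, $T\vdash_{L_{\mathbb Q}}\varphi$ iff $T\models_{\mathcal C}\varphi$.
\end{corollary}

\begin{pf}
Soundness is as before. For completeness we may again take $T=\emptyset$. Treat the constants as variables; this is allowed because logics were not required to be closed under substitution. If $\varphi\notin L_{\mathbb Q}$, take an $L_{\mathbb Q}$-valuation $v$ with $v(\varphi)<1$. By the new axioms, $c\mapsto v(\bar c)$ is strictly increasing, fixes $0$ and commutes with $1-x$. After composing $v$ with an automorphism, we may thus assume that $v(\bar c)=c$ for the finitely many constants in $\varphi$. Add these constants to $\Lambda$. Lemma~\ref{normal} and the possibilistic case of Theorem~\ref{main} go through unchanged, and every world of $W^v$ gives these constants their intended values.
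\end{pf}

The restriction to finite $T$ is needed here: $\{\bar c\to p:c<1\}$ entails $p$, but none of its finite subsets does.

\section{When the two semantics agree}

Let $F$ be any family of finitary operations on $[0,1]$. Consider the modal language with $\wedge,\vee,\to,\bot$ and a connective for each $f\in F$, interpreted by $f$ at every world. Call an $n$-ary operation $f$ \emph{compatible} if, for all $r\in[0,1]$ and $\mathbf x,\mathbf y\in[0,1]^n$,
\[
\min(r,x_i)=\min(r,y_i)\text{ for all }i\quad\text{implies}\quad\min(r,f(\mathbf x))=\min(r,f(\mathbf y)).
\]
This is the notion studied for Heyting algebras by Caicedo and Cignoli \cite{CC}. The G\"odel connectives and all constants are compatible, and so is every unary $f$ with $f(x)\ge x$ for all $x$. The operations $\inv$ and $\Delta$ are not, as $r=x=\half$ and $y=1$ show.

\begin{theorem}\label{compat}
For the language determined by $F$, the following are equivalent.
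\begin{enumerate}
\item Every $f\in F$ is compatible.
\item The normalized possibilistic frames and the serial, transitive and euclidean frames define the same consequence relation, for arbitrary theories.
\item These two classes have the same valid formulas.
\end{enumerate}
The same holds if both ``normalized'' and ``serial'' are omitted.
\end{theorem}

\begin{pf}
Assume 1. Let $\langle W,R,e\rangle$ be a transitive and euclidean model and let $w_0\in W$. Put $\pi=R(w_0,\cdot)$, which is normalized if $R$ is serial. Let $\langle W,\pi,e'\rangle$ be the model that agrees with $e$ on variables. We show by induction on $\varphi$ that, for all $w$,
\begin{equation}\label{agree}
e(w_0,\varphi)=e'(w_0,\varphi),\qquad\min(\pi(w),e(w,\varphi))=\min(\pi(w),e'(w,\varphi)).
\end{equation}
The propositional steps follow from compatibility. Let $\lambda$ be $\Box\psi$ or $\Diamond\psi$. Both $\min(r,x)$ and $r\Rightarrow x$ depend only on $r$ and $\min(r,x)$. So the induction hypothesis gives $e(w_0,\lambda)=e'(w,\lambda)$ for every $w$. The formulas $\lambda\to\Box\lambda$ and $\Diamond\lambda\to\lambda$ hold at $w_0$ in the original model, whence
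\[
\min(\pi(w),e(w_0,\lambda))\le e(w,\lambda),\qquad\min(\pi(w),e(w,\lambda))\le e(w_0,\lambda).
\]
This proves (\ref{agree}). Thus every relational counterexample to a consequence yields a possibilistic one. The converse holds by inclusion of the classes, so 2 follows.

Clearly 2 implies 3. Finally, suppose that $f\in F$ is not compatible. Then there are $r,\mathbf x,\mathbf y$ with $\min(r,x_i)=\min(r,y_i)$ for all $i$ and $f(\mathbf y)<\min(r,f(\mathbf x))$. Take two worlds $w,u$ with
\[
R(w,w)=R(u,u)=1,\qquad R(w,u)=R(u,w)=r .
\]
This frame is reflexive, transitive and euclidean. Put $e(w,p_i)=x_i$ and $e(u,p_i)=y_i$. Then $e(w,\Diamond p_i)=\max(x_i,\min(r,y_i))=x_i$, and likewise $e(u,\Diamond p_i)=y_i$. For $\nu=f(\Diamond p_1,\dots,\Diamond p_n)$ we obtain
\[
e(w,\Box\nu)\le\bigl(r\Rightarrow f(\mathbf y)\bigr)=f(\mathbf y)<f(\mathbf x)=e(w,\nu).
\]
So $\nu\to\Box\nu$ fails in this frame. It is valid in all possibilistic frames, where the value of $\nu$ does not depend on the world. Hence 3 fails.
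\end{pf}

The case $F=\emptyset$ gives the agreement of the two semantics established in \cite{BEGR,RTEG}. The case $F=\{\inv\}$, together with Theorem~\ref{main} and Proposition~\ref{one}, gives the following.

\begin{corollary}
$KD45^\pi(\Gi)$ properly extends $KD45(\Gi)$. In particular, $(U_\sim)$ is not derivable in $KD45(\Gi)$.
\end{corollary}

\section{Conclusions}

Adding an involutive negation to $KD45(\mathbf G)$ has two separate effects. It creates laws that hold in all frames, and these are generated by $(I1)$--$(I4)$. It also separates the normalized possibilistic frames from the relational ones, and the difference is exactly $(U_\sim)$. The resulting calculus axiomatizes arbitrarily nested statements about $\Box$ and the dual measures $\Pi$ and $N$ on G\"odel propositions.

We have not determined whether $(I1)$--$(I4)$ are mutually independent. Our construction of witnesses also relies on the density of $[0,1]$, so other infinite sets of truth-values closed under $1-x$ would need a further argument.

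\section*{Appendix}

We first prove two claims about a finite chain $C$ with endpoints $0<1$. Let $x\mapsto x'$ be its unique order-reversing involution. An \emph{embedding} is a strictly increasing map $h:C\to[0,1]$ with $h(0)=0$ and $h(x')=1-h(x)$.

\medskip\noindent\textbf{Claim 1.} {\itshape Let $\alpha,\beta:C\to[0,1]$ satisfy $\beta(0)=0$ and
\begin{itemize}
\item[(i)] if $x\le y$, then $\alpha(x)\le\beta(y)$;
\item[(ii)] if $x\le y'$, then $\alpha(x)+\alpha(y)\le1$;
\item[(iii)] if $x\ge y'$, then $\beta(x)+\beta(y)\ge1$.
\end{itemize}
Suppose that in each case the conclusion is strict whenever the hypothesis is strict. Then there is an embedding $h$ with $\alpha\le h\le\beta$.}

\begin{pf}
Put
\[
\ell(x)=\max(\alpha(x),1-\beta(x')),\qquad k(x)=1-\ell(x')=\min(\beta(x),1-\alpha(x')).
\]
For $x\le y$, the inequality $\ell(x)\le k(y)$ consists of four inequalities. They are (i) for $(x,y)$ and for $(y',x')$, (ii) for $(x,y')$, and (iii) for $(x',y)$. So it holds, and it is strict if $x<y$.

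Let $n(x)$ be the number of elements below $x$, and define
\[
f(y)=\max_{x\le y}\bigl(\ell(x)+\varepsilon\,(n(y)-n(x))\bigr).
\]
For small $\varepsilon>0$, the map $f$ is strictly increasing and $\ell\le f\le k$. The map $x\mapsto1-f(x')$ has the same two properties. Hence so does their average $h(x)=\half(f(x)+1-f(x'))$, which also satisfies $h(x')=1-h(x)$. Finally, $\alpha\le h\le\beta$, and in particular $h(0)=0$.
\end{pf}

\noindent\textbf{Claim 2.} {\itshape Let $a,b:C\to[0,1]$ be non-decreasing, with $b(0)=0$, and put $m=b(1)$. Suppose that, for all $x,y\in C$:
\begin{itemize}
\item[(C1)] $\min(m,a(x))\le b(x)$;
\item[(C2)] if $x<y$ and $a(x)<1$, then $a(x)<b(y)$;
\item[(C3)] if $x\ge x'$, then $a(x)\ge\half$ and $b(x')\ge1-a(x)$;
\item[(C4)] if $x\le x'$, then $b(x)\le\half$;
\item[(C5)] if $x>x'$ and $m>\half$, then $b(x)>\half$ and $a(x')\le1-b(x)$.
\end{itemize}
Let $r\in(0,m)$ be different from $\half$ and from all values of $a$ and $b$. Let $Z$ be either $\{x:a(x)>r\}$ or $\{x:b(x)>r\}$. Then there is an embedding $h$ such that, for all $x$,}
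\begin{equation}\label{adm}
\min(r,a(x))\le h(x),\qquad\min(r,h(x))\le b(x),\qquad h(x)\ge r\ \text{ iff }\ x\in Z .
\end{equation}

\begin{pf}
By (C1), $a(x)>r$ implies $b(x)>r$. So, for either choice, $Z$ is upward closed, $0\notin Z$, $b>r$ on $Z$, and $a<r$ outside $Z$. For $x\notin Z$ we have $a(x)<m$, so (C1) gives $a(x)\le b(x)$. Choose $s<r$ with $a(x)<s$ for all $x\notin Z$, and put
\[
(\alpha(x),\beta(x))=\begin{cases}(r,\ 1)&\text{if }x\in Z,\\ (a(x),\ \min(b(x),s))&\text{if }x\notin Z.\end{cases}
\]
Any $h$ with $\alpha\le h\le\beta$ satisfies (\ref{adm}), and $\beta(0)=0$. It remains to check (i)--(iii) of Claim~1, with their strict forms. Note that $\alpha\le r<1$ everywhere.

\smallskip
(i) Let $x\le y$. If $y\in Z$, then $\alpha(x)<1=\beta(y)$. Otherwise $x\notin Z$, so $a(x)<s$ and $a(x)\le b(x)\le b(y)$. If moreover $x<y$, then $a(x)<b(y)$ by (C2).

\smallskip
(ii) Let $x\le y'$, that is, $y\le x'$. By symmetry we may assume $x\le y$, and then $x\le x'$. If $r<\half$, then $\alpha(x)+\alpha(y)<1$. So let $r>\half$. Then $m>\half$, and $x\notin Z$ by (C4).
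\begin{itemize}
\item If $x=x'$, then $x=y=y'$, and $\alpha(x)+\alpha(y)\le2b(x)\le1$ by (C4).
\item If $x<x'$, then (C5) for $x'$ gives $\alpha(x)=a(x)\le1-b(x')$. So we need $\alpha(y)\le b(x')$, strictly if $y<x'$. For $y\in Z$ we have $\alpha(y)=r<b(y)\le b(x')$. For $y\notin Z$ we have $\alpha(y)=a(y)\le b(y)\le b(x')$, and $a(y)<b(x')$ by (C2) if $y<x'$.
\end{itemize}

(iii) Let $x\ge y'$, that is, $y\ge x'$. By symmetry we may assume $x\ge y$, and then $x\ge x'$.

Suppose first that $x\in Z$. Then $\beta(x)=1$. If $x>y'$, then $y>0$, so $\beta(y)>\alpha(0)\ge0$ by (i).

Suppose now that $x\notin Z$. Then $y,y'\notin Z$, and (C3) gives $\half\le a(x)<s<m$.
\begin{itemize}
\item If $y>y'$, then (C5) gives $\beta(x)\ge\beta(y)>\half$.
\item If $y\le y'$, then $b(y)\le\half<s$ by (C4). So (C3) for $y'$ gives $\beta(y)=b(y)\ge1-\alpha(y')$. By (i), $\alpha(y')\le\beta(x)$, strictly if $y'<x$.
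\end{itemize}
Thus Claim~1 applies.
\end{pf}

\noindent\textbf{Proof of Lemma~\ref{witness}}

\begin{pf}
Fix $v\in W_L$. Let $S^\pm$ consist of $\theta$ and $\inv\theta$ for $\theta\in S\cup\{\bot\}$. The \emph{type} of $u\in W_L$ is the total preorder on $S^\pm$ given by $u(\theta)\le u(\eta)$. There are finitely many types.

For a type $\tau$, let $\chi_\tau$ be the conjunction of the formulas $[\theta\le\eta]$ for $(\theta,\eta)\in\tau$ and $\neg[\theta\le\eta]$ for the other pairs from $S^\pm$. An $L$-valuation gives $\chi_\tau$ value $1$ if it has type $\tau$, and value $0$ otherwise.

Let $C_\tau$ be the chain of equivalence classes of $\tau$, and write $\theta_\tau$ for the class of $\theta$. For $u$ of type $\tau$, the set $u(S^\pm)$ contains $0$ and is closed under $1-x$. So $\theta_\tau\mapsto u(\theta)$ is an embedding of $C_\tau$. Any two embeddings differ by an automorphism of $[0,1]$. Therefore
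\begin{equation}\label{realize}
\text{every embedding of $C_\tau$ has the form $\theta_\tau\mapsto u(\theta)$ for some $u\in W_L$.}
\end{equation}

Define
\[
a_\tau(\theta_\tau)=v(\Box(\chi_\tau\to\theta)),\qquad b_\tau(\theta_\tau)=v(\Diamond(\chi_\tau\wedge\theta)).
\]
Since $\Box$ and $\Diamond$ preserve $\preceq$, these maps are well defined and non-decreasing. They satisfy $a_\tau(1)=1$, $b_\tau(0)=0$ and $b_\tau(1)=v(\Diamond\chi_\tau)$. From $\theta\equiv\bigwedge_\tau(\chi_\tau\to\theta)\equiv\bigvee_\tau(\chi_\tau\wedge\theta)$ we obtain
\begin{equation}\label{split}
v(\Box\theta)=\min_\tau a_\tau(\theta_\tau),\qquad v(\Diamond\theta)=\max_\tau b_\tau(\theta_\tau).
\end{equation}

We now check (C1)--(C5) for a fixed $\tau$, dropping the subscript. Let $\theta$ represent $x$, and put $\theta^+=\chi\to\theta$ and $\theta^-=\chi\wedge\theta$. If $\eta$ represents $x'$, then $\inv\theta^+\equiv\eta^-$ and $\inv\theta^-\equiv\eta^+$. Hence
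\[
v(\Box\theta^+)=a(x),\quad v(\Diamond\theta^-)=b(x),\quad v(\Diamond\inv\theta^+)=b(x'),\quad v(\Box\inv\theta^-)=a(x').
\]
\begin{description}
\item[(C1)] We have $\theta^+\equiv\chi\to\theta^-$, so $(P)$ gives $a(x)\le(m\Rightarrow b(x))$.
\item[(C2)] Let $\zeta$ represent $y>x$. Then $\zeta^-\to\theta^+\equiv\theta^+$, so $(FS2)$ gives $(b(y)\Rightarrow a(x))\le a(x)$. If $a(x)<1$, this forces $a(x)<b(y)$.
\item[(C3)] If $x\ge x'$, then $\theta^+\vee\inv\theta^+\equiv\theta^+$, so $(I1)$ gives $a(x)\ge\half$. Then $(I4)$ for $\theta^+$ gives $1-a(x)=\min(a(x),1-a(x))\le b(x')$.
\item[(C4)] If $x\le x'$, then $H\theta^-\equiv\bot$. So $(I2)$ and $(F_\Diamond)$ give $b(x)\le\half$.
\item[(C5)] If $x>x'$, then $H\theta^-\equiv\chi$. If also $m>\half$, then $(I2)$ gives $b(x)>\half$. By $(I3)$ for $\theta^-$ we have $\min(b(x),a(x'))\le1-b(x)<b(x)$, and so $a(x')\le1-b(x)$.
\end{description}

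Consequently, for any $\tau$ and any $r$ and $Z$ as in Claim~2, that claim and (\ref{realize}) provide $u\in W_L$ such that $h(\theta_\tau)=u(\theta)$ satisfies (\ref{adm}). By (\ref{split}), for every $\theta\in S$,
\[
\min(r,v(\Box\theta))\le u(\theta),\qquad\min(r,u(\theta))\le v(\Diamond\theta).
\]
Thus $R_S(v,u)\ge r$. Moreover, $u(\theta)\ge r$ iff $\theta_\tau\in Z$. It remains to choose $\tau$, $r$ and $Z$ for given $\psi\in S$ and $c\in[0,1]$. In both cases below, $r$ is chosen to avoid the finitely many values excluded in Claim~2.

\smallskip
$(W_\Diamond)$ Let $c<v(\Diamond\psi)$. By (\ref{split}) there is $\tau$ with $c<b_\tau(\psi_\tau)$. Take $r$ strictly between these two numbers, and $Z=\{x:b_\tau(x)>r\}$. Then $0<r<b_\tau(1)$ and $\psi_\tau\in Z$. So both $u(\psi)$ and $R_S(v,u)$ are at least $r>c$.

\smallskip
$(W_\Box)$ Let $v(\Box\psi)<c$. By (\ref{split}) there is $\tau$ with $a_\tau(\psi_\tau)<c\le1$. Since $a_\tau(1)=1$, we have $\psi_\tau<1$, and (C2) gives $a_\tau(\psi_\tau)<b_\tau(1)$. Take $r$ strictly between $a_\tau(\psi_\tau)$ and $\min(c,b_\tau(1))$, and $Z=\{x:a_\tau(x)>r\}$. Then $\psi_\tau\notin Z$, so $u(\psi)<r\le\min(c,R_S(v,u))$.
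\end{pf}

\end{document}
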